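# Minimax Rates for Double Fairness Policy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double fairness policy learning seeks the most valuable policy among those that are Pareto optimal for action fairness and outcome fairness. Bian, Wang, Shi and Qi (2026) stated a two-sided regret bound for this problem. It is of first order in the nuisance errors and needs a linear separation condition, which fails at smooth optima. We determine the minimax regret over a scale of separation conditions that covers such optima. The upper and lower bounds match up to constants in the sample size, the VC dimension and each nuisance error, including logarithmic factors. One estimator, based on debiased pairwise comparisons, attains the rate without knowing the separation exponents. Under quadratic growth we obtain the rate $\sqrt{\log n/n}$ for logistic rules and $(\log n/n)^{1/3}$ for linear decision rules. For convex classes of linear probability rules, identifiability replaces separation altogether. We also show that the earlier bound fails for the estimator for which it was stated.

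## 1 Introduction

A decision rule can treat two groups alike and still leave them with different outcomes. Bian et al. (2026) therefore score a policy by two fairness metrics, one for actions and one for outcomes. Their target is the most valuable policy in the Pareto set of these metrics.

An estimated policy can miss the target value in either direction, since it can gain value by being unfair. Their main result bounds the absolute regret by

$$
\sqrt{v/n}+\sqrt{\log n/n}+\epsilon_r+\epsilon_f. \tag{1}
$$

Here $v$ is the VC dimension of the policy class, and $\epsilon_r,\epsilon_f$ are the errors of two outcome regressions.

This result leaves three difficulties. First, it requires the fairness criteria to grow linearly away from the Pareto set in the supremum distance. This excludes smooth interior optima, and for deterministic rules it demands a fixed gap. Second, the nuisance errors enter at first order, and no lower bound is given. Third, the estimator can discard the best Pareto policy. We give an example that satisfies all the assumptions behind (1) and has regret at least of order $(\log n/n)^{1/4}$.

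We resolve these difficulties by comparing policies in pairs. A policy is discarded only when another one demonstrably dominates it, and the evidence required shrinks with the distance between the two. The analysis uses a separation condition with two exponents, $q\ge1$ and $\vartheta\ge0$. Under this condition the minimax absolute regret has order

$$
\mathfrak r_n=\Big(\frac{vL}{n}\Big)^{1/(2q)}+\big(\epsilon_f^2+\epsilon_f\epsilon_w\big)^{1/q}+\epsilon_r\epsilon_w,
\qquad
L=\begin{cases}1,&\vartheta=0,\\ \log(en/v),&\vartheta>0,\end{cases} \tag{2}
$$

where $\epsilon_w$ is the error of the inverse propensity weights.

Linear separation of the Tchebycheff criterion falls under $(q,\vartheta)=(1,0)$. In that case nuisance errors of order $n^{-1/4}$ give the rate $\sqrt{v/n}$, whereas (1) gives $n^{-1/4}$. Other exponents cover problems that the earlier assumptions exclude.

***Related Literature.*** Regret bounds for policy learning over VC classes are given by Kitagawa and Tetenov (2018) and, with doubly robust scores, by Athey and Wager (2021). Viviano and Bradic (2024) select the fairest policy on a welfare frontier. The target studied here is due to Bian et al. (2026), and we know of no later bound for it.

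In multi-objective learning, Súkeník and Lampert (2022) compare empirical and true Pareto sets through their objective values. Wegel et al. (2025) prove uniform and localized rates for scalarized risks, and Fallah et al. (2025) study the fairness–accuracy frontier in finite samples. Our problem differs in that a third criterion is maximized over the Pareto set.

We use several known ideas. Elimination by confidence bounds comes from Pareto set identification in bandits (Auer et al., 2016; Kone et al., 2023). Distance-dependent tolerances are standard for a single objective (Koltchinskii, 2006). Our separation condition is related to the polynomial minorant condition of Chernozhukov et al. (2007) and to the approximate efficiency of Loridan (1984). The scores are one-step corrections in the manner of Robins et al. (1994). The nuisance lower bounds use the framework of Balakrishnan et al. (2023) and perturbations of the type in Robins et al. (2009) and Jin and Syrgkanis (2025). The last term of (2) is essentially the treatment effect bound of Jin and Syrgkanis.

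***Organization.*** Section 2 sets up the problem. Section 3 explains the obstacles and defines the estimator. Section 4 gives the upper and lower bounds, Section 5 treats standard policy classes, and Section 6 concludes. Proofs are in the Supplemental Materials.

## 2 Preliminary

We observe $n$ independent copies of $(S,X,A,R^{(1)},R^{(2)})\sim P$. The sensitive attribute $S$ and the action $A$ are binary, and $X\in\mathbb R^d$. Let $r(s,x,a)$ and $f(s,x,a)$ be the conditional means of $R^{(1)}$ and $R^{(2)}$.

We write $P_n$ for the empirical measure, $\|\cdot\|_m$ for the $L_m(P)$ norm, and $\|\cdot\|_\infty$ for the supremum over all $x$. Suprema over policies are assumed measurable.

### 2.1 Policy Learning

A policy $\pi$ in a given class $\Pi$ treats with probability $\pi(s,x)=\pi(1\mid s,x)$. Its value is $V(\pi)=\mathbb E\sum_a\pi(a\mid S,X)r(S,X,a)$. Put $|\pi-\pi'|(x)=\max_s|\pi(s,x)-\pi'(s,x)|$ and

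$$
d_{\rm TV}(\pi,\pi')=\big\||\pi-\pi'|\big\|_\infty,\qquad d_1(\pi,\pi')=\big\||\pi-\pi'|\big\|_1 .
$$

Throughout, $\operatorname{dist}$ is either of these distances and $H$ is the corresponding Hausdorff distance.

### 2.2 Fairness Notions

Define the action gap and the outcome gap by

$$
u_\pi(x)=\pi(1,x)-\pi(0,x),\qquad g_\pi(x)=\sum_{s,a}(2s-1)\pi(a\mid s,x)f(s,x,a).
$$

The *equal opportunity* metrics are $\Delta_1(\pi)=\mathbb E\,u_\pi^2(X)$ and $\Delta_2(\pi)=\mathbb E\,g_\pi^2(X)$. We use them unless stated otherwise.

For $h\in\mathbb R^d$, take $X-Sh$ as the covariate, and rewrite all functions of $(s,x)$ in the coordinates $(s,x-sh)$. Let $\Delta_j^h$ be the equal opportunity metrics in these coordinates. The change affects neither $V$ nor the VC dimension. Under the additive model of Bian et al., the *counterfactual* metrics are $\Delta_j^{h_0}$, where $h_0=\mathbb E(X\mid S=1)-\mathbb E(X\mid S=0)$.

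### 2.3 Research Goal

Let $D_j(\pi,\pi')=\Delta_j(\pi)-\Delta_j(\pi')$. The policy $\pi'$ *dominates* $\pi$ if both differences are nonnegative and one is positive. The Pareto fairness set $\Pi_p$ consists of the undominated policies and is assumed nonempty. The regret, which can have either sign, is

$$
\mu(\hat\pi)=\sup_{\pi\in\Pi_p}V(\pi)-V(\hat\pi).
$$

To state the earlier separation condition, let $M_\alpha=\max\{\alpha\Delta_1,(1-\alpha)\Delta_2\}$ and $\Delta=\Delta_1+\Delta_2$. Let $M_\alpha^*=\inf_\Pi M_\alpha$, and let $\Delta^*_\alpha$ be the infimum of $\Delta$ over the minimizers of $M_\alpha$. Put $\Pi_\delta=\{\pi:d_{\rm TV}(\pi,\Pi_p)>\delta\}$. Assumption 4.2 of Bian et al. requires, for a fixed $c>0$ and all $\alpha\in(0,1)$ and $\delta>0$, that

$$
\text{(i)}\ \inf_{\Pi_\delta}|\Delta-\Delta_\alpha^*|>c\delta
\qquad\text{or}\qquad
\text{(ii)}\ \inf_{\Pi_\delta}|M_\alpha-M_\alpha^*|>c\delta . \tag{3}
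$$

We ask which separation conditions allow a rate for $|\mu(\hat\pi)|$, and what the best rate is.

## 3 Double Fairness Learning

### 3.1 Two Obstacles

For each $\alpha$ in a grid, the estimator of Bian et al. first keeps the policies whose estimated $M_\alpha$ is within $\kappa$ of its minimum. Among these it keeps the policies whose estimated $\Delta$ is within $\kappa$ of the smallest one. It then maximizes the estimated value over all retained policies.

**Proposition 1.** *There is a fixed problem with bounded outcomes, a VC class and known regressions, satisfying (3)(ii) for all $\alpha$ and $\delta$, in which this estimator has $\mu\ge3\sqrt\kappa/8$. This holds for every sample, every grid and every $\kappa\le1/16$.*

The prescribed slack is at least of order $\sqrt{\log n/n}$, so Theorem 3 of that paper does not hold as stated. The step that fails is the second inequality of its Lemma 1. Under (3)(ii) our estimator restores the claimed rate and improves it. Under (3)(i) no estimator has any rate.

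**Proposition 2.** *There are a VC class and a family of distributions with bounded outcomes and Lipschitz regressions, all satisfying (3)(i) with $c=1/5$, with the following property. For every sequence of estimators $\hat\pi_n$ and every $t_n\to0$, some distribution in the family has $|\mu(\hat\pi_n)|\ne O_p(t_n)$.*

### 3.2 Multi-objective Policy Learning

Let $e_1(s,x,a)=P(A=a\mid S=s,X=x)$ and $e_2(s,x,a)=P(S=s,A=a\mid X=x)$. Take preliminary estimates $\hat r,\hat f$ of $r,f$ and $\hat w_j$ of $1/e_j$. Let $\hat g_\pi$ be $g_\pi$ with $\hat f$ in place of $f$. Define the scores

$$
\begin{aligned}
\ell_{0\pi}&=\textstyle\sum_a\pi(a\mid S,X)\hat r(S,X,a)+\pi(A\mid S,X)\,\hat w_1\,(R^{(1)}-\hat r),\\
\ell_{1\pi}&=u_\pi^2(X),\\
\ell_{2\pi}&=\hat g_\pi^2(X)+2\hat g_\pi(X)(2S-1)\pi(A\mid S,X)\,\hat w_2\,(R^{(2)}-\hat f),
\end{aligned}
$$

where omitted arguments are $(S,X,A)$. Set $\hat V(\pi)=P_n\ell_{0\pi}$ and $\hat D_j(\pi,\pi')=P_n(\ell_{j\pi}-\ell_{j\pi'})$.

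The noise in a comparison depends on how much the two policies differ. Fix $k\in\{2,\infty\}$ and put

$$
\rho_1(\pi,\pi')=\|u_\pi^2-u_{\pi'}^2\|_k,\qquad \rho_2(\pi,\pi')=\big\||\pi-\pi'|\big\|_k .
$$

The choice $k=\infty$ suits smooth randomized rules, and $k=2$ suits deterministic rules. For $1\le v\le n$ and an error probability $\zeta\in(0,1)$, let

$$
\lambda(\sigma)=\sqrt{\frac{v\log(e/\sigma)+\log(1/\zeta)}{n}},\qquad a_n=\lambda(v/n),\qquad W(\sigma)=\sigma\{\lambda(\sigma)+b\},
$$

with $W(0)=0$. The bias bound $b$ is given in Section 4.1. We assume $a_n\le1$. On $(0,1]$, $\lambda$ decreases and $W$ increases.

If $k=\infty$, then $\rho_j$ is known and we set $\hat\rho_j=\rho_j$. If $k=2$, let $\hat\rho_j$ be the larger of $a_n$ and the $L_2(P_n)$ version of $\rho_j$. The slacks are

$$
\kappa_j(\pi,\pi')=C_0\,W\{\hat\rho_j(\pi,\pi')\},\qquad j=1,2,
$$

for a constant $C_0$.

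Ties in $\Delta_1$ are common, because every policy that ignores $S$ has $\Delta_1=0$. To handle them, write $\pi'\preceq\pi$ if $|u_{\pi'}(x)|\le|u_\pi(x)|$ for all $x$. This relation needs no data and implies $D_1(\pi,\pi')\ge0$.

> **Algorithm 1.**
> 1. Eliminate $\pi$ if some $\pi'\in\Pi$ satisfies both of the following:
>    - $\hat D_2(\pi,\pi')>\kappa_2(\pi,\pi')$;
>    - $\hat D_1(\pi,\pi')>\kappa_1(\pi,\pi')$ or $\pi'\preceq\pi$.
> 2. Let $\hat\Pi_p$ be the set of policies that are not eliminated.
> 3. Return $\hat\pi\in\hat\Pi_p$ with $\hat V(\hat\pi)\ge\sup_{\hat\Pi_p}\hat V-1/n$. If $\hat\Pi_p$ is empty, return any policy.

## 4 Theoretical Results

Theorem 1 bounds the regret through the Hausdorff distance, and Theorem 2 bounds that distance. Both are deterministic statements on the event

$$
\mathcal E=\big\{|\hat D_j-D_j|\le\kappa_j\ \text{for all pairs of policies and } j=1,2\big\}.
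$$

**Assumption 1 (Boundedness).** The functions $r,f,\hat r,\hat f,\hat w_1,\hat w_2$ are bounded in absolute value by $B$. For each $j$, either $|R^{(j)}|\le B$ or $\hat w_j\equiv0$.

**Theorem 1 (Regret Bound).** *Under Assumption 1, on $\mathcal E$ we have $\Pi_p\subseteq\hat\Pi_p$ and*

$$
-2B\,H(\Pi_p,\hat\Pi_p)\le\mu(\hat\pi)\le2\sup_\Pi|\hat V-V|+1/n .
$$

*Moreover, no $\pi'\in\Pi$ has $D_j(\hat\pi,\pi')>2\kappa_j(\hat\pi,\pi')$ for both $j$.*

**Assumption 2 (Relative Separation).** There are $c>0$, $q\ge1$ and $\vartheta\ge0$, with $\vartheta\le q$ if $k=2$, such that the following holds. For each $\pi$ with $\delta=\operatorname{dist}(\pi,\Pi_p)>0$, some $\pi'\in\Pi$ satisfies

$$
D_j(\pi,\pi')\ge c\,\delta^q\max\{\rho_j(\pi,\pi'),\delta^\vartheta\},\qquad j=1,2. \tag{4}
$$

The inequality for $j=1$ is waived if $\pi'\preceq\pi$.

For $\vartheta=0$ this asks for an improvement of $c\delta^q$. For $\vartheta>0$ a smaller improvement suffices if a nearby policy achieves it.

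**Proposition 3.** *If (3)(ii) holds for all $\alpha$ and $\delta$, then Assumption 2 holds with $\operatorname{dist}=d_{\rm TV}$, $(q,\vartheta)=(1,0)$ and constant $c/2$, without use of the waiver.*

Let $\bar\rho_j=\rho_j$ if $k=\infty$, and $\bar\rho_j=\max(\rho_j,a_n)$ if $k=2$. Let $\lambda_n=\lambda(1)$ if $\vartheta=0$, and $\lambda_n=a_n$ if $\vartheta>0$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $\mathcal E$ occurs, and that $\kappa_j\le C_1W(\bar\rho_j)$ for all pairs and both $j$. Then*

$$
H(\Pi_p,\hat\Pi_p)\le C(\lambda_n+b)^{1/q},
$$

*where $C$ depends only on $C_1,c,q,\vartheta$.*

### 4.1 Equal Opportunity and Counterfactual Fairness Applications

**Assumption 3 (VC Dimension).** The VC-subgraph dimension of $\Pi$ is at most $v$.

Define the following functions of $x$:

$$
\mathrm{err}_r=\max_{s,a}|\hat r-r|,\qquad \mathrm{err}_f=\max_{s,a}|\hat f-f|,\qquad \mathrm{err}_w=\max_{j,s,a}|e_j\hat w_j-1|.
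$$

**Assumption 4 (Nuisance Errors).** The preliminary estimates are fixed, for example by conditioning on a separate sample. They satisfy $\|\mathrm{err}_r\|_2\le\epsilon_r$, $\|\mathrm{err}_f\|_m\le\epsilon_f$ and $\|\mathrm{err}_w\|_m\le\epsilon_w$, where $m=2$ if $k=\infty$ and $m=4$ if $k=2$.

We take $b=\epsilon_f^2+\epsilon_f\epsilon_w$, and we let $C_0$ be large enough in terms of $B$.

**Theorem 3 (Equal Opportunity).** *Under Assumptions 1, 3 and 4, the following hold with probability at least $1-\zeta$.*

*(a) Without any separation condition, $\Pi_p\subseteq\hat\Pi_p$ and*

$$
\mu(\hat\pi)\le C\{\lambda(1)+\epsilon_r\epsilon_w\},\qquad \sup_{\pi'\in\Pi}\min_jD_j(\hat\pi,\pi')\le C\{\lambda(1)+b\}.
$$

*(b) If Assumption 2 also holds, then $H(\Pi_p,\hat\Pi_p)\le C(\lambda_n+b)^{1/q}$ and, with $L$ as in (2),*

$$
|\mu(\hat\pi)|\le C\left[\Big\{\frac{vL+\log(1/\zeta)}{n}\Big\}^{1/(2q)}+(\epsilon_f^2+\epsilon_f\epsilon_w)^{1/q}+\epsilon_r\epsilon_w\right].
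$$

*The constant $C$ depends only on $B$ and $C_0$, and in (b) also on $c,q,\vartheta$.*

The algorithm does not use $c$, $q$ or $\vartheta$.

**Remark 1.** A small $\epsilon_w$ requires overlap, but the choice $\hat w_j\equiv0$, $\epsilon_w=1$ is always available. With this choice, $\hat r$ and $\hat f$ may be fitted on the same sample. Theorem 3 then holds on the additional event that $\epsilon_r,\epsilon_f$ bound the $L_2(P_n)$ norms of $\mathrm{err}_r,\mathrm{err}_f$ (see Section A.6). Under (3)(ii), taking $\zeta=1/n$ gives exactly the rate (1).

If $h_0$ is known, Theorem 3 applies to counterfactual fairness after the change of coordinates in Section 2.2. Otherwise we use a preliminary estimate $\hat h$.

**Assumption 5 (Counterfactual Shift).** The estimate $\hat h$ is fixed, and $\sup_\Pi|\Delta_j^{\hat h}-\Delta_j^{h_0}|\le\epsilon_h$ for $j=1,2$.

For example, if $f$ and the policies are uniformly Lipschitz in $x$, one can take $\epsilon_h\lesssim\|\hat h-h_0\|$. For a difference of group means with bounded coordinate variances, this is $O_p(\sqrt{d/n})$.

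**Theorem 4 (Counterfactual).** *Run Algorithm 1 in the coordinates given by $\hat h$, with the constant slacks $\kappa_j=C_0W(1)+2\epsilon_h$ and without the option $\pi'\preceq\pi$. Suppose that Assumptions 1, 3 and 4 hold in these coordinates with $k=\infty$, and that Assumption 5 holds. Suppose also that the counterfactual metrics satisfy Assumption 2 with $\vartheta=0$ and without the waiver. Then, with probability at least $1-\zeta$,*

$$
|\mu(\hat\pi)|\le C\big[\{\lambda(1)+\epsilon_f^2+\epsilon_f\epsilon_w+\epsilon_h\}^{1/q}+\epsilon_r\epsilon_w\big].
$$

### 4.2 Minimax Optimality

**Theorem 5 (Lower Bound).** *Fix $k$, $\operatorname{dist}$, $q$ and $\vartheta$ as in Assumption 2, and let $B\ge4$ and $0<c\le1/32$. There is $c'=c'(q,\vartheta)>0$ with the following property. For all $14\le v\le n$ and $\epsilon_r,\epsilon_f,\epsilon_w\in[0,1]$, there are a class $\Pi$ satisfying Assumption 3 and preliminary estimates such that*

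$$
\inf_{\tilde\pi}\sup_P\ P\{|\mu(\tilde\pi)|\ge c'\,\mathfrak r_n\}\ge3/8 .
$$

*The infimum is over all estimators with values in $\Pi$. The supremum is over all distributions satisfying Assumptions 1, 2 and 4.*

Thus, at fixed confidence, every term of Theorem 3(b) is optimal, including the logarithm in $L$. In the hard instances $X$ is independent of $S$, so the bound holds for both fairness notions. For $(q,\vartheta)=(1,0)$, these instances also satisfy (3)(ii).

## 5 Standard Policy Classes

For common classes, Assumption 2 follows from a growth condition on the outcome metric alone.

**Assumption 6 (Growth).** There is $c_1>0$ such that, for each $\pi$ with $\delta=\operatorname{dist}(\pi,\Pi_p)>0$, some $\bar\pi\in\Pi$ satisfies

$$
\Delta_1(\bar\pi)\le\Delta_1(\pi),\qquad D_2(\pi,\bar\pi)\ge c_1\,\delta\max\{\delta,\operatorname{dist}(\pi,\bar\pi)\}.
$$

This holds under ordinary quadratic growth, meaning that some $\bar\pi\in\Pi_p$ with $\Delta_1(\bar\pi)\le\Delta_1(\pi)$ has $D_2(\pi,\bar\pi)\ge c_1\operatorname{dist}^2(\pi,\bar\pi)$. Condition (3) fails in the simplest such example. For constant policies $\pi\equiv\theta$ with $g_\pi\equiv\theta-1/2$, both gaps in (3) are at most $\delta^2$.

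We consider two VC classes.

- *Smooth index rules* are $\pi(s,x)=G\{(\beta+s\gamma)^\top\varphi(x)\}$ with $(\beta,\gamma)\in\Theta$. The set $\Theta$ is compact and closed under $\gamma\mapsto t\gamma$ for $t\in[0,1]$. The features $\varphi$ are bounded, and $\mathbb E\varphi\varphi^\top$ is nonsingular. On an interval containing all index values, $0<G_-\le G'\le G_+$. Logistic rules are an example.
- *Linear decision rules* are $\pi(s,x)=\mathbb 1\{\beta_0+\beta^\top x+\gamma s>0\}$ with $\|\beta\|=1$ and $\beta_0,\gamma\in\mathbb R$. Here we assume that $X$ has a Lebesgue density.

**Theorem 6.** *Let Assumptions 1 and 4 hold and take $\zeta=1/n$. The upper bounds below hold with probability at least $1-1/n$, with constants free of $n$.*

*(a) For smooth index rules, Assumption 6 in $d_{\rm TV}$ implies Assumption 2 with $(k,q,\vartheta)=(\infty,1,3)$. Hence*

$$
|\mu(\hat\pi)|\lesssim\sqrt{\log n/n}+b+\epsilon_r\epsilon_w .
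$$

*(b) If $G$ is the identity, $\Theta$ is convex, and distinct parameters give distinct $g_\pi\in L_2(P)$, then Assumption 6 holds in $d_{\rm TV}$. The bound in (a) then needs no separation or growth assumption.*

*(c) For linear decision rules, Assumption 6 in $d_1$ implies Assumption 2 with $(k,q,\vartheta)=(2,3/2,1/2)$. Hence*

$$
|\mu(\hat\pi)|\lesssim(\log n/n)^{1/3}+b^{2/3}+\epsilon_r\epsilon_w .
$$

*(d) The exponent $1/3$ is optimal, already for $d=1$, $c_1=1/32$, $\epsilon_f=n^{-1/3}$ and $\epsilon_r=\epsilon_w=0$. Under some such distribution, any given estimator has $|\mu|\ge n^{-1/3}/8$ with probability at least $3/8$.*

The cube root is the usual rate for locating a threshold (Kim and Pollard, 1990). It passes to the regret because a Pareto policy need not be a stationary point of $V$.

## 6 Discussion

Theorems 3 and 5 identify the minimax regret under relative separation. The lower bound is a worst case over policy classes, and the hard class may depend on $n$. For the fixed class of linear decision rules, a logarithmic gap remains.

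With an unknown counterfactual shift, we have treated only $\vartheta=0$ and have not shown that the term $\epsilon_h$ is necessary. Like the earlier method, Algorithm 1 needs a bound on the nuisance errors. We make no claim about its computational cost.

# Supplemental Materials

## A Proofs and Auxiliary Lemmas

The constant $C$ may change from line to line.

### A.1 Proof of Proposition 1

Let $S$ and $A$ be independent fair coins, independent of $X$. Let $R^{(1)}=1-A$ and $R^{(2)}=SA+1-S$. The class consists of $\pi_\theta(s,x)=\theta s$ for $\theta\in[0,1]$, together with $\pi^\dagger(s,x)=1-s$.

The fairness metrics are $(\theta^2,(1-\theta)^2)$ for $\pi_\theta$ and $(1,1)$ for $\pi^\dagger$, and they are estimated without error. Every $\pi_\theta$ is Pareto optimal, and $\mu(\pi_\theta)=\theta/2$. Comparison with $\pi_{1/2}$ gives $M_\alpha(\pi^\dagger)-M_\alpha^*\ge3/8$. So (3)(ii) holds with $c=1/4$, and $\pi^\dagger$ is never retained.

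Suppose that $\pi_\theta$ with $\theta<\sqrt\kappa$ is retained for some $\alpha$. Let $\theta_\alpha$ minimize $M_\alpha$ and put $\theta'=\max(\theta_\alpha,\sqrt\kappa)$. Then $\theta'^2\le\theta_\alpha^2+\kappa$ and $(1-\theta')^2\le(1-\theta_\alpha)^2$, so $\theta'$ passes the first stage. Since $M_\alpha$ is convex in $\theta$, so does $\sqrt\kappa\in[\theta,\theta']$.

On $[0,1/4]$ the derivative of $\Delta$ is $4\theta-2\le-1$. The second stage therefore requires

$$
\sqrt\kappa-\theta\le\Delta(\pi_\theta)-\Delta(\pi_{\sqrt\kappa})\le\kappa .
$$

Every retained policy thus has $\theta\ge\sqrt\kappa-\kappa\ge3\sqrt\kappa/4$. ∎

### A.2 Proof of Proposition 2

Let $\mathcal T$ be the set of 1-Lipschitz functions $\tau:[0,1]\to[0,1/8]$ that vanish on $[1/2,1]$. It is complete in the supremum norm. Under $P_\tau$, let $X$ be uniform on $[0,1]$, and let $S,A$ be fair coins, all independent. Let $R^{(1)}=A$, and let $R^{(2)}$ be Bernoulli with mean $S\{1/2-A\tau(X)\}$.

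Take $\pi_\theta(s,x)=s\min(\theta,x)$ for $\theta\in[1/4,1/2]$. This class is totally ordered, hence VC. The value is strictly increasing in $\theta$ and does not depend on $\tau$. Differentiating in $\theta$ gives

$$
\Delta_1'=2\theta(1-\theta)\ge3/8,\qquad \Delta_2'=-\int_\theta^1\tau(x)\{1-2\theta\tau(x)\}\,dx\in[-1/8,0].
$$

Let $\theta_\tau$ be the least $\theta\ge1/4$ such that $\tau$ vanishes on $[\theta,1]$. Then $\Pi_p=\{\pi_\theta:\theta\le\theta_\tau\}$ and $d_{\rm TV}(\pi_\theta,\Pi_p)=(\theta-\theta_\tau)_+$. Each $M_\alpha$ has a minimizer in $\Pi_p$, and $\Delta'\ge1/4$. Hence $\Delta^*_\alpha\le\Delta(\pi_{\theta_\tau})$, and (3)(i) holds with $c=1/5$.

Suppose that $|\mu(\hat\pi_n)|=O_p(t_n)$ for every $\tau$. Define

$$
F_N=\big\{\tau:\ P_\tau(|V(\hat\pi_n)-V(\pi_{1/2})|\le Nt_n)\ge3/4\ \text{for all }n\ge N\big\}.
$$

These sets are closed, because $\tau\mapsto P_\tau^n$ is continuous in total variation. They cover $\{\theta_\tau=1/2\}$.

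The rest of $\mathcal T$ is the union of the closed sets $\{\theta_\tau\le1/2-1/l\}$ over integers $l\ge4$. These have empty interior, as one sees by mixing $\tau$ with $(1/2-x)_+/4$. By Baire's theorem, some $F_N$ contains a ball.

If $\tau$ is the centre of this ball, it contains $\tau'=(\tau-\epsilon)_+$ for small $\epsilon>0$, and $\theta_{\tau'}<1/2$. Under $P_{\tau'}$, the value $V(\hat\pi_n)$ converges in probability to $V(\pi_{\theta_{\tau'}})<V(\pi_{1/2})$. This contradicts $\tau'\in F_N$. ∎

### A.3 Proof of Proposition 3

Let $\delta=d_{\rm TV}(\pi,\Pi_p)>0$. Applying (3)(ii) at radii increasing to $\delta$ gives $M_\alpha(\pi)-M_\alpha^*\ge c\delta$ for all $\alpha$. Letting $\alpha$ tend to 0 and to 1 shows that both $\Delta_j(\pi)$ are positive.

Choose $\alpha$ with $\alpha\Delta_1(\pi)=(1-\alpha)\Delta_2(\pi)$, and choose $\pi'$ with $M_\alpha(\pi')\le M_\alpha(\pi)-c\delta/2$. Then $\alpha D_1(\pi,\pi')$ and $(1-\alpha)D_2(\pi,\pi')$ are both at least $c\delta/2$. Since $\rho_j\le1$, this gives (4). ∎

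### A.4 Proof of Theorem 1

On $\mathcal E$, if $\pi'$ eliminates $\pi$, then $D_2(\pi,\pi')>0$ and $D_1(\pi,\pi')\ge0$. So no Pareto policy is eliminated. For every $\pi\in\Pi_p$ it follows that $\hat V(\pi)\le\hat V(\hat\pi)+1/n$, which gives the upper bound.

The lower bound follows from $|V(\pi)-V(\pi')|\le2B\operatorname{dist}(\pi,\pi')$ and $\operatorname{dist}(\hat\pi,\Pi_p)\le H(\Pi_p,\hat\Pi_p)$. Finally, $D_j>2\kappa_j$ implies $\hat D_j>\kappa_j$. If this held for both $j$, then $\hat\pi$ would have been eliminated. ∎

### A.5 Proof of Theorem 2

Since $\Pi_p\subseteq\hat\Pi_p$, it suffices to bound $\delta=\operatorname{dist}(\pi,\Pi_p)$ for $\pi\in\hat\Pi_p$. We may assume $\delta^q>\lambda_n$. Take $\pi'$ from Assumption 2 and put $\sigma_j=\max(\rho_j,\delta^\vartheta)\in(0,1]$.

We claim that $\bar\rho_j\le\sigma_j$ and $\lambda(\sigma_j)\le C\lambda_n$. If $\vartheta=0$, then $\sigma_j=1$ and both claims are immediate. If $\vartheta>0$, then $\delta^q>a_n\ge\sqrt{v/n}$, so

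$$
\log(e/\sigma_j)\le1+\frac{\vartheta}{2q}\log(n/v).
$$

This proves the second claim. The first is trivial for $k=\infty$. For $k=2$ it follows from $\delta^\vartheta\ge\delta^q>a_n$.

The policy $\pi'$ does not eliminate $\pi$. So $\hat D_j\le\kappa_j$ for some $j$ at which (4) is not waived. For this $j$,

$$
c\delta^q\sigma_j\le D_j\le2\kappa_j\le2C_1W(\sigma_j)\le C\sigma_j(\lambda_n+b).
$$

Divide by $c\sigma_j$. ∎

### A.6 Proof of Theorem 3: Equal Opportunity

**Lemma 1.** *Let $\mathcal H$ be a class of functions bounded by 1 with*

$$
\sup_Q\log N(t,\mathcal H,L_2(Q))\le Kv\log(e/t),\qquad 0<t\le1. \tag{5}
$$

*Let $\sigma_\psi$ be either (a) $\sup|\psi|$ or (b) $\max(\|\psi\|_2,a_n)$. In each case, with probability at least $1-\zeta/8$,*

$$
|(P_n-P)\psi|\le C_K\,\sigma_\psi\lambda(\sigma_\psi)\quad\text{for all }\psi\in\mathcal H .
$$

*Proof.* Let $Z_\sigma=\sup\{|(P_n-P)\psi|:\sigma_\psi\le\sigma\}$.

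In case (a), the entropy integral bound (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives

$$
\mathbb EZ_\sigma\le Cn^{-1/2}\int_0^\sigma\sqrt{v\log(e/t)}\,dt\le C\sigma\lambda(\sigma).
$$

By the bounded difference inequality, $Z_\sigma\le\mathbb EZ_\sigma+\sigma\sqrt{2z/n}$ with probability at least $1-e^{-z}$.

In case (b), the maximal inequality for VC-type classes (Chernozhukov et al., 2014, Corollary 5.1) gives

$$
\mathbb EZ_\sigma\le C\Big\{\sigma\sqrt{v\log(e/\sigma)/n}+v\log(e/\sigma)/n\Big\}.
$$

Bousquet's (2002) inequality gives $Z_\sigma\le2\mathbb EZ_\sigma+C(\sigma\sqrt{z/n}+z/n)$ with probability at least $1-e^{-z}$. Only $\sigma\ge a_n$ matters here, and then $\lambda(\sigma)\le a_n\le\sigma$.

In both cases take $\sigma=2^{-i}$ and $z=\log(2^{i+4}/\zeta)\le Cn\lambda^2(2^{-i})$ for $i\ge0$. This gives $Z_\sigma\le C\sigma\lambda(\sigma)$, with total failure probability at most $\zeta/8$. Rounding $\sigma_\psi$ up to a power of $1/2$ costs at most a factor of 2. ∎

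**Lemma 2.** *Under Assumptions 1, 3 and 4, the following hold with probability at least $1-\zeta$, for all pairs of policies and with $C=C(B)$:*

$$
|\hat D_j-D_j|\le CW(\bar\rho_j),\qquad C^{-1}\bar\rho_j\le\hat\rho_j\le C\bar\rho_j,\qquad \sup_\Pi|\hat V-V|\le C\lambda(1)+\epsilon_r\epsilon_w .
$$

*Proof.* We first bound the biases. The score $\ell_{1\pi}$ is unbiased. The bias of $\ell_{0\pi}$ is $\mathbb E\sum_a\pi(a\mid S,X)(e_1\hat w_1-1)(r-\hat r)$, which is at most $\epsilon_r\epsilon_w$ in absolute value. For the last score, put

$$
z_\pi(x)=\sum_{s,a}(2s-1)\pi(a\mid s,x)(e_2\hat w_2-1)(f-\hat f).
$$

Then $\mathbb E(\ell_{2\pi}\mid X)=\hat g_\pi^2+2\hat g_\pi(g_\pi-\hat g_\pi+z_\pi)$, so

$$
\mathbb E(\ell_{2\pi}\mid X)-g_\pi^2=-(\hat g_\pi-g_\pi)^2+2\hat g_\pi z_\pi . \tag{6}
$$

At each $x$, the quantities $\hat g_\pi-g_\pi$, $\hat g_\pi$ and $z_\pi$ are bounded by $2\,\mathrm{err}_f$, $2B$ and $2\,\mathrm{err}_f\mathrm{err}_w$. Their Lipschitz constants with respect to $|\pi-\pi'|(x)$ are at most twice these bounds. Replacing $\pi$ by $\pi'$ therefore changes (6) by at most

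$$
(16\,\mathrm{err}_f^2+32B\,\mathrm{err}_f\mathrm{err}_w)\,|\pi-\pi'|.
$$

By Hölder's inequality, $|\mathbb E\hat D_2-D_2|\le Cb\rho_2$ for either value of $k$.

We next bound the stochastic errors. Theorem 2.6.7 of van der Vaart and Wellner (1996) shows that $\Pi$ satisfies (5) with an absolute constant. Apply it to the product of the uniform law on $\{0,1\}$ and an arbitrary law for $X$.

The scores are bounded and satisfy $|\ell_{j\pi}-\ell_{j\pi'}|\le C|\pi-\pi'|(X)$. After rescaling by a constant, (5) thus holds for $\{\ell_{0\pi}\}$, for $\{\ell_{j\pi}-\ell_{j\pi'}\}$ and for $\{y_j^2\}$, where $y_1=|u_\pi^2-u_{\pi'}^2|$ and $y_2=|\pi-\pi'|$.

Lemma 1(a) gives the bound for $\hat V$. Since $|\ell_{j\pi}-\ell_{j\pi'}|\le Cy_j$, Lemma 1 also gives $|\hat D_j-\mathbb E\hat D_j|\le C\bar\rho_j\lambda(\bar\rho_j)$. Here we use (a) for $k=\infty$ and (b) for $k=2$.

It remains to compare the scales when $k=2$. Since $\|y_j^2\|_2\le\rho_j$, Lemma 1(b) gives $|P_ny_j^2-\rho_j^2|\le Ca_n\bar\rho_j$. Hence $|\hat\rho_j^2-\bar\rho_j^2|\le Ca_n\bar\rho_j$, and so $|\hat\rho_j-\bar\rho_j|\le Ca_n$. Both scales are at least $a_n$, so they are comparable. We have used Lemma 1 at most five times. ∎

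We now prove Theorem 3. The function $W$ increases and $W(\sigma)/\sigma$ decreases. On the event of Lemma 2, $W(\hat\rho_j)$ and $W(\bar\rho_j)$ therefore agree up to a constant factor. For large $C_0$, the event $\mathcal E$ occurs and $\kappa_j\le C_1W(\bar\rho_j)\le C_1W(1)$. Part (a) follows from Theorem 1. Part (b) follows from Theorems 1 and 2, because $1/n\le\lambda(1)\le\lambda_n^{1/q}$. ∎

For Remark 1, apply Lemma 2 to the scores with $\hat w_j=0$ and the true $r,f$. Substituting the fitted regressions changes $\hat V$ by at most $\epsilon_r$. Since $\hat g_\pi^2-g_\pi^2=(\hat g_\pi-g_\pi)(\hat g_\pi+g_\pi)$, it changes $\hat D_2$ by at most

$$
CP_n(\mathrm{err}_f\,|\pi-\pi'|)\le C\epsilon_f\hat\rho_2\le Cb\hat\rho_2 .
$$

The conclusions of Lemma 2 therefore persist.

### A.7 Proof of Theorem 4: Counterfactual Fairness

Apply Lemma 2 in the coordinates given by $\hat h$. It shows that $\hat D_j$ estimates the differences of $\Delta_j^{\hat h}$ to within $C_0W(1)$. By Assumption 5, the event $\mathcal E$ then occurs for the counterfactual metrics.

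The proof of Theorem 1 is unchanged. If $\pi\in\hat\Pi_p$ has distance $\delta>0$ from $\Pi_p$, the policy $\pi'$ in (4) does not eliminate it. Hence $c\delta^q\le2\{C_0W(1)+2\epsilon_h\}$. This bounds the Hausdorff distance, and Theorem 1 completes the proof. ∎

### A.8 Proof of Theorem 5

It suffices to treat the three terms of (2) separately and use the construction for the largest. Each construction has a null $P_0$ and a finite family of alternatives with two properties:

- The average of the $n$-fold alternatives is within total variation $1/4$ of $P_0^n$.
- The class splits into two parts. One has large $|\mu|$ under $P_0$, and the other has large $|\mu|$ under every alternative.

Any estimator then has large $|\mu|$ with probability at least $3/8$ under one of these laws.

Under $P_0$, the variables $S$ and $A$ are independent fair coins, independent of $X$. The preliminary estimates are the true functions under $P_0$, so $\hat w_1=2$ and $\hat w_2=4$. The covariates below can be encoded as a single real number.

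In Steps 1 and 2, the covariate has a component $T\in\{0,1,2,\dots\}$. A tuple $(y_0,y_1,\dots)$ of functions of $x$ defines the policy

$$
\pi(s,x)=\begin{cases}y_0,&T=0,\\ s\sqrt{y_1},&T=1,\\ \sqrt{y_T},&T\ge2.\end{cases}
$$

In both steps $R^{(1)}=A\,\mathbb 1\{T=0\}$.

**Step 1: the sampling term.** Put $m=\lfloor v/14\rfloor$ and $\vartheta'=\min(\vartheta,1)$, and define

$$
M=\big\lfloor(n/m)^{\vartheta'/(4q)}\big\rfloor,\qquad \eta^2=\frac mn\Big(1+\frac14\log M\Big),\qquad \sigma=\frac1{100M},\qquad \delta=\frac{\eta^{1/q}}{50}.
$$

Since $1+\frac14\log M\le(n/m)^{1/2}$, we have $\eta\le(m/n)^{1/4}\le1$ and $\eta^{\vartheta'/q}\le1/M$. Consequently

$$
2\sigma\eta\le\delta\le2\sigma,\qquad \delta^\vartheta\le100\sigma . \tag{7}
$$

Also $\eta^2\ge c''vL/n$ for some $c''=c''(q,\vartheta)>0$.

*A code.* For $z,z'\in\{1,\dots,M\}^m$, let $\operatorname{ag}(z,z')$ count the coordinates at which they agree. We claim that there are $N=\max\{1,\lfloor(M/256)^{m/4}\rfloor\}$ words with

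$$
\operatorname{ag}(z,z')\le m/2\ \text{ for distinct words},\qquad N^{-2}\sum_{z,z'}M^{\operatorname{ag}(z,z')/4}\le6\cdot4^m. \tag{8}
$$

Draw the words independently and uniformly. The first property fails with probability at most $\binom N22^mM^{-m/2}\le8^{-m}/2$. The average in the second has expectation at most

$$
M^{m/4}/N+(1+M^{-3/4})^m\le3\cdot4^m .
$$

By Markov's inequality, the second property fails with probability at most $1/2$. This proves the claim.

*The distributions.* Let $J=24\cdot12^m$. Under $P_0$, the covariate consists of independent uniform variables $T\in\{0,1,2\}$ and $I\in\{1,\dots,m\}$, and independent uniform signs $\xi$ and $Y_{l,j}$ for $l\le M$, $j\le J$. Let $R^{(2)}=SA\,\mathbb 1\{T=2\}$.

For an index $\iota=(z,j)$, with $z$ in the code and $j\le J$, put $\phi_\iota=Y_{z_I,j}$. Then

$$
t_{\iota\iota'}:=\mathbb E_0\phi_\iota\phi_{\iota'}=\mathbb 1\{j=j'\}\operatorname{ag}(z,z')/m .
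$$

This equals 1 if $\iota=\iota'$ and lies in $[0,1/2]$ otherwise. Define the alternatives by

$$
dP_\iota/dP_0=1+\eta\phi_\iota\,(\mathbb 1\{T=1\}-\mathbb 1\{T=2\}).
$$

Only the law of $X$ changes, so all nuisance errors vanish. Let $\chi^2$ be the chi-square divergence of the average of the $P_\iota^n$ from $P_0^n$. By (8),

$$
1+\chi^2=\frac1{(NJ)^2}\sum_{\iota,\iota'}\Big(1+\frac23\eta^2t_{\iota\iota'}\Big)^n\le1+\frac{e^m}{JN^2}\sum_{z,z'}M^{\operatorname{ag}(z,z')/4}\le\frac54 .
$$

The total variation distance is thus at most $\frac12\sqrt{\chi^2}\le1/4$.

*The policies.* Let $\beta_z=1/2+\xi z_I/(4M)$. For each $\iota=(z,j)$, the class contains

$$
\begin{aligned}
\pi^{\rm I}_\iota&=(0,\ \beta_z-\tfrac34\sigma\eta,\ \beta_z-\tfrac34\sigma\eta),\\
\pi^{\rm II}_\iota&=(\delta,\ \beta_z+\sigma\phi_\iota,\ \beta_z+\sigma\phi_\iota),\\
\pi^{\rm III}_\iota&=(0,\ \beta_z+\sigma\phi_\iota+\sigma\eta,\ \beta_z+\sigma\phi_\iota-\sigma\eta).
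\end{aligned}
$$

All entries $y_1,y_2$ lie in $[0.23,0.77]$, where the square root is $1.05$-Lipschitz.

Fix the type and the index $j$. At a given $(s,x)$, the policy depends on $z$ only through $z_I$. It is monotone in $z_I$, because $2\sigma<1/(4M)$.

Now take $14m$ points of the subgraph space, of which $n_i$ have $I=i$. By monotonicity, the policies of this type and index pick out at most $\prod_i(n_i+1)\le15^m$ subsets. The whole class picks out at most $3J\,15^m<2^{14m}$ subsets. So Assumption 3 holds.

*The Pareto sets.* Under each law, $V=y_0/3$ and $\Delta_j=\mathbb E\,y_j\mathbb 1\{T=j\}$. Consider the policies with index $\iota'$. Put $t=0$ under $P_0$ and $t=t_{\iota\iota'}$ under $P_\iota$. Then $(\Delta_1,\Delta_2)$ equals $(1/6,1/6)$ plus $\sigma\eta/3$ times

$$
(-\tfrac34,-\tfrac34)\ \text{ for type I},\qquad (t,-t)\ \text{ for type II},\qquad (t+1,-t-1)\ \text{ for type III}.
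$$

Types I and III are therefore always Pareto optimal. A type II policy is Pareto optimal exactly when $t=1$.

If $t\ne1$, then $t\le1/2$ and $D_j(\pi^{\rm II}_{\iota'},\pi^{\rm I}_{\iota'})\ge\sigma\eta/12$ for both $j$. By (7), this pair has $\rho_j\le2\sigma$, and

$$
\operatorname{dist}(\pi^{\rm II}_{\iota'},\Pi_p)\le d_{\rm TV}(\pi^{\rm II}_{\iota'},\pi^{\rm III}_{\iota'})\le\delta .
$$

Since $\eta\ge50\delta^q$, we obtain $D_j\ge\delta^q\max(\rho_j,\delta^\vartheta)/24$. So Assumption 2 holds.

The target value is 0 under $P_0$ and $\delta/3$ under each $P_\iota$. Every policy has one of these two values. This gives the lower bound $\delta/3=\eta^{1/q}/150$.

**A perturbation for Steps 2 and 3.** Given $\epsilon\in[0,1]$, put $\nu_1=\epsilon_w/2$ and $\nu_2=\epsilon/8$. Let the covariate have an independent component $U$, uniform on $[0,1]$. Under $P_0$, let $O$ be a further independent fair coin. It enters the outcomes only through $AO$.

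Split $[0,1]$ into $2n^2$ equal cells and attach a sign to each. Let $\omega(U)$ equal that sign on the left half of the cell and its negative on the right half. Each choice of signs defines an alternative, with the same law of $(S,X)$ and

$$
P(A=1\mid S,X)=\frac{1+\nu_1\omega}2,\qquad o:=P(O=1\mid A=1,S,X)=\frac12-\frac{\nu_2\omega}{1+\nu_1\omega}.
$$

The conditional law of $(A,AO)$ is affine in $\omega$ and equals the null law at $\omega=0$. With probability at least $3/4$, the $n$ observations fall in distinct cells. On that event, averaging over the signs gives exactly the null law. The total variation distance is therefore at most $1/4$.

Under every alternative, $\mathrm{err}_w\le\epsilon_w$ and $|o-1/2|\le\epsilon/4$. Since $\mathbb E\{\omega/(1+\nu_1\omega)\}=-\nu_1/(1-\nu_1^2)$ and $\mathbb E(1+\nu_1\omega)^{-2}\ge1$,

$$
\mathbb E\,o\ge\tfrac12+\nu_1\nu_2,\qquad \mathbb E\,o^2\ge\tfrac14+\nu_1\nu_2+\nu_2^2. \tag{9}
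$$

**Step 2: the term $b^{1/q}$.** Take $\epsilon=\epsilon_f>0$. Put $\tau=\nu_1\nu_2+\nu_2^2\in[b/64,5/64]$ and $\delta=(2\tau)^{1/q}$. Let $T$ be uniform on $\{0,1,2,3\}$ and

$$
R^{(2)}=SAO\,\mathbb 1\{T=2\}+\tfrac12SA\,\mathbb 1\{T=3\}.
$$

A constant tuple has $V=y_0/4$, $\Delta_1=y_1/4$ and $\Delta_2=(Fy_2+y_3)/16$. Here $F=1$ under $P_0$, and by (9) $F\ge1+4\tau$ under the alternatives. Let the class consist of

$$
\pi^{\rm I}=(0,\tfrac12-\tau,\tfrac12-\tau,0),\qquad \pi^{\rm II}=(\delta,\tfrac12,0,\tfrac12),\qquad \pi^{\rm III}=(0,\tfrac12+2\tau,0,\tfrac12-2\tau).
$$

Under every law, $\pi^{\rm I}$ uniquely minimizes $\Delta_1$ and $\pi^{\rm III}$ uniquely minimizes $\Delta_2$. So both are Pareto optimal.

Under $P_0$, the policy $\pi^{\rm I}$ dominates $\pi^{\rm II}$ with $D_j\ge\tau/16=\delta^q/32$, and $d_{\rm TV}(\pi^{\rm II},\pi^{\rm III})\le\max(\delta,2\tau)=\delta$. Under the alternatives, $(1+4\tau)(\frac12-\tau)>\frac12$, so all three policies are Pareto optimal. Assumption 2 holds in both cases.

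The target value moves from 0 to $\delta/4$. This gives the lower bound $(b/32)^{1/q}/4$.

**Step 3: the term $\epsilon_r\epsilon_w$.** Take $\epsilon=\epsilon_r$, $R^{(2)}=0$ and $R^{(1)}=AO+(1-A)(1+\nu_1\nu_2)/2$. Let the class consist of the constant policies 0 and 1, which are both Pareto optimal.

The difference $V(1)-V(0)$ equals $-\nu_1\nu_2/2$ under $P_0$. By (9), it is at least $\nu_1\nu_2/2$ under the alternatives. This gives the lower bound $\epsilon_r\epsilon_w/32$. ∎

Finally, let $(q,\vartheta)=(1,0)$. In Steps 1 and 2, a dominated policy $\pi^{\rm II}$ has $D_j(\pi^{\rm II},\pi^{\rm I})\ge\delta/32$, and $\Delta_j(\pi^{\rm I})\in[1/40,1]$. Hence $M_\alpha(\pi^{\rm II})\ge(1+\delta/32)M_\alpha(\pi^{\rm I})$ and $M_\alpha(\pi^{\rm I})\ge1/80$. So (3)(ii) holds with an absolute constant.

### A.9 Proof of Theorem 6

For (a) and (c), take $\pi$, $\delta$ and $\bar\pi$ as in Assumption 6. Put $l=\max\{\delta,\operatorname{dist}(\pi,\bar\pi)\}$ and $t=c_2\delta l$, for a small constant $c_2>0$. We will construct $\pi'$ with $\operatorname{dist}(\bar\pi,\pi')\le Ct$, where $C$ does not depend on $c_2$. Since $\Delta_2$ is $16B^2$-Lipschitz in $d_1$, a small enough $c_2$ then gives

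$$
D_2(\pi,\pi')\ge c_1\delta l/2,\qquad \operatorname{dist}(\pi,\pi')\le2l. \tag{10}
$$

Write $u,\bar u,u'$ for the action gaps of $\pi,\bar\pi,\pi'$.

(a) Every rule in the class satisfies $G_-|\gamma^\top\varphi|\le|u_\pi|\le G_+|\gamma^\top\varphi|$. By the conditions on $\varphi$, it follows that $\|u_\pi\|_\infty\le C\|u_\pi\|_2$.

Let $\tau=\min(1,t/\|\bar u\|_2)$, with $\tau=1$ if $\bar u=0$. Obtain $\pi'$ from $\bar\pi$ by multiplying $\gamma$ by $1-\tau$. Then $d_{\rm TV}(\bar\pi,\pi')\le C\tau\|\bar u\|_2\le Ct$. So (10) holds, and it gives (4) for $j=2$.

If $\tau=1$, then $u'\equiv0$ and the waiver applies. Otherwise $t<\|\bar u\|_2\le\|u\|_2$. Pointwise, $|u'|\le(1-\tau G_-/G_+)|\bar u|$, so $\|u'\|_2\le\|u\|_2-tG_-/G_+$. Therefore

$$
D_1(\pi,\pi')\ge(G_-/G_+)\,c_2\,\delta\,l\,\|u\|_2 .
$$

On the other hand,

$$
\rho_1\le\|u-u'\|_\infty(\|u\|_\infty+\|u'\|_\infty)\le Cl\|u\|_2,\qquad \delta^3\le\delta l^2\le l\|u\|_2/c_2 .
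$$

This gives (4) for $j=1$. The rate follows from Theorem 3.

(b) The map $\theta=(\beta,\gamma)\mapsto g_{\pi_\theta}$ is affine and injective on the convex set $\Theta$. It is then injective on the affine hull of $\Theta$, which has finite dimension. So $\|g_\pi-g_{\pi'}\|_2^2\ge c_1d_{\rm TV}^2(\pi,\pi')$ for some $c_1>0$.

Let $\bar\pi$ be the unique minimizer of $\Delta_2$ over the compact convex set $\{\theta\in\Theta:\Delta_1(\pi_\theta)\le\Delta_1(\pi)\}$. By uniqueness, $\bar\pi\in\Pi_p$. First-order optimality gives $\mathbb E\,g_{\bar\pi}(g_\pi-g_{\bar\pi})\ge0$. Hence

$$
D_2(\pi,\bar\pi)\ge\|g_\pi-g_{\bar\pi}\|_2^2\ge c_1d_{\rm TV}^2(\pi,\bar\pi).
$$

Since $d_{\rm TV}(\pi,\bar\pi)\ge\delta$, Assumption 6 holds.

(c) Here $\bar u^2$ is the indicator of a slab. As $\gamma$ shrinks to 0, the probability of the slab decreases continuously to 0. The decrease equals the $d_1$ distance from $\bar\pi$.

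If $\Delta_1(\bar\pi)\le t$, set $\gamma=0$, so that $\pi'\preceq\pi$. Otherwise, shrink $\gamma$ until $\Delta_1$ has fallen by $t$, so that $D_1(\pi,\pi')\ge c_2\delta l$. In both cases (10) holds.

For deterministic rules, $\rho_j^2\le d_1(\pi,\pi')\le2l$. Thus

$$
\delta^{3/2}\max(\rho_j,\delta^{1/2})\le\sqrt2\,\delta^{3/2}l^{1/2}\le\sqrt2\,\delta l,
$$

which gives (4). The rate follows from Theorem 3.

(d) Let $X$ be uniform on $[0,1]$, and let $S,A$ be fair coins, all independent. Put $t=n^{-1/3}/4$, $\theta_0=1/2$, $\theta_1=1/2+t$, and

$$
m_0(x)=\frac{x-1/2}4,\qquad m_1(x)=m_0(x)-\frac t4\,\mathbb 1\{|x-1/2|\le2t\}.
$$

Each $m_i$ has the sign of $x-\theta_i$, and $|x-\theta_i|/6\le|m_i(x)|\le1/4$. Under $P_i$, let $R^{(1)}=A$ and $R^{(2)}=2A+SO$, where $O$ is Bernoulli with mean $1/2+Am_i(X)$. Take the true functions under $P_0$ as the preliminary estimates. Assumptions 1 and 4 then hold with $B=4$ and the stated errors.

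At a given $x$, the squared outcome gap is $1/4$ if neither group is treated and $(1/2+m_i)^2$ if both are. It is at least $9/4$ if exactly one group is treated. So $\bar\pi_i=\mathbb 1\{x<\theta_i\}$ minimizes both $u_\pi^2$ and $g_\pi^2$ pointwise.

If $\pi$ differs from $\bar\pi_i$ on the set $E$ of covariate values, then

$$
D_2(\pi,\bar\pi_i)\ge\frac18\int_E|x-\theta_i|\,dx\ge\frac1{32}\,d_1^2(\pi,\bar\pi_i).
$$

Thus Assumption 6 holds, and the target value under $P_i$ is $\theta_i$.

The function $V$ is the same under both laws. The Kullback–Leibler divergence between the two samples is at most $n\cdot4t\,(t/4)^2/(3/16)=1/48$. By Pinsker's inequality, their total variation distance is below $1/4$. Under one of the two laws, therefore, $|\mu|\ge t/2$ with probability at least $3/8$. ∎
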